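\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dto}{\rightrightarrows}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{lem}{Lemma}

\begin{document}

\title{An elementary proof of the tail sum limits for Wishart and GUE
eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnstone determined the limiting means of tail sums of eigenvalues
above the bulk edge, for real white Wishart matrices and for the
Gaussian unitary ensemble. In particular, the mean number of such
eigenvalues tends to 0.170 and 0.031 respectively. We prove the Wishart
theorem directly from the joint eigenvalue density. A sign identity
reduces the one-point function to the first two moments of a
characteristic polynomial, and one integral over a circle gives both
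the Airy limit and a dominating bound. The proof uses no Pfaffians,
skew-orthogonal polynomials or turning point theory, and does not
distinguish even from odd dimension.
\end{abstract}

\section{Introduction}

This note gives an elementary proof of the tail sum theorem of
\citet{john18}, which controls the contribution of noise eigenvalues to
the shrinkage estimators of \citet{dgj18}.

To describe the problem, let $\lambda_1,\dots,\lambda_N$ be the
eigenvalues of $n^{-1}XX^\top$, where $X$ is an $N\times n$ matrix of
independent standard real Gaussians. When $N/n\to\gamma$, the bulk of
the spectrum ends at $\lambda(\gamma)=(1+\sqrt\gamma)^2$. The theorem
concerns the means of sums such as
\[
  \sum_{i=1}^N[\lambda_i-\lambda(N/n)]_+^q,\qquad q\ge0,
\]
where $x_+^0$ denotes the indicator of $x>0$. These means are integrals
against the one-point function, that is, the mean density of
eigenvalues. The whole difficulty is to show that this function
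converges at the edge under an integrable bound.

\citet{john18} draws this fact from three sources: the $2\times2$
matrix kernel for orthogonal ensembles \citep{trwi98}, its expression
through the unitary kernel \citep{wido99}, and the Liouville--Green
analysis of Laguerre functions in \citet{john01}. Related formulas and
sharper estimates are in \citet{afnv00}, \citet{ma12} and
\citet{frs26}. The most economical treatment known to us is that of
\citet{born25}, who also obtains higher order terms. He combines the
Tracy--Widom formula with skew-orthogonal functions for even $N$, passes
through the symplectic ensemble for odd $N$, and then applies the
expansions of \citet{born24}. For Gaussian $\beta$-ensembles,
\citet[Lemma 2.3]{duan26} proves vague convergence of the mean measure
from a local law and the stochastic Airy limit. That argument does not
evaluate the limit.

The proof below needs none of these theories. The one-point function is
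a weighted mean of the \emph{absolute value} of a characteristic
polynomial, and the absolute value is what makes the real case hard. We
write the sign of the polynomial as an alternating sum over its zeros.
On averaging, each sign in this sum cancels an absolute value in the
joint density. Only the first two moments of a characteristic
polynomial remain, and these follow from the mean and variance of
$\chi^2$ variables. The passage to the limit is then made by dominated
convergence in Cauchy's formula.

Several ingredients have precedents. The link between the density and
the mean absolute determinant is familiar from \citet{fyod04}. Signs
are used to cancel absolute values in the Euler characteristic method
\citep{kuta08,kuri23}, which yields the \emph{alternating} count of
eigenvalues, and in the spin variables of \citet{trza14} for the real
Ginibre ensemble. Averages of two characteristic polynomials are known
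to give the kernels of real ensembles \citep{bost06,aps09}. The exact
formula \eqref{eq:exact} that we reach is also known; see
\citet[eq.~(3.5)]{born25}. Our contribution is the short derivation.

In summary, the Wishart proof takes as given only the joint eigenvalue
density, two classical Laguerre recurrences, and standard formulas for
the Gamma and Airy functions.

\section{The Gaussian unitary case}
\label{sec:gue}

The GUE shows the analytic half of the argument by itself, so we treat
it first. Its density on $N\times N$ Hermitian matrices $A$ is
proportional to $\exp(-\frac N2\operatorname{tr}A^2)$. Put
$K_A(x)=\int_x^\infty\Ai^2(v)\,dv$.

\begin{thm}[\citealp{john18}]\label{thm:gue}
For the eigenvalues $\lambda_i$ of the GUE and every $q\ge0$,
\[
  N^{2q/3}\,\E\sum_{i=1}^N(\lambda_i-2)_+^q\to
  \int_0^\infty x^qK_A(x)\,dx
  =\frac{2\,\Gamma(q+1)}{\sqrt\pi\,12^{(2q+9)/6}\,\Gamma((2q+9)/6)}.
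\]
At $q=0$ the limit is $1/(6\sqrt3\,\pi)\approx0.030629$.
\end{thm}

Write $f_N\dto f$ if $f_N\to f$ pointwise on $\mathbb R$ and, for each
$L$, there is a constant $C_L$ such that $|f_N(x)|\le C_Le^{-x}$ for
all $x\ge-L$ and all large $N$. This relation is preserved by sums,
products and the operation $\int_x^\infty$.

One lemma serves both ensembles. Its contour passes at distance of
order $m^{-1/3}$ from a double saddle point, a standard device
\citep[see, e.g.,][]{bbp05}.

\begin{lem}
Let $m\to\infty$, let $r=r_m\in[0,\frac12]$, and put
$h=((1-r)/m)^{1/3}$. Suppose that $G=G_m$ is analytic without zeros in
$0<|z|<2$, and that
\begin{equation}\label{eq:G}
  G(1)=1,\qquad \frac{zG'(z)}{G(z)}=-mQ(z),\qquad
  Q(z)=\frac{(1-z)^2}{1-rz}.
\end{equation}
Then, for $j=0,1$,
\[
  A_j(x):=\frac1{2\pi ih}\oint_{|z|=1-h}
  G(z)\Big(\frac{(1-r)z}{1-rz}\Big)^je^{x(z-1)/h}\,\frac{dz}z
  \ \dto\ \Ai(x).
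\]
\end{lem}

\begin{proof}
Put $\rho=1-h$ and $z=\rho e^{-iht}$, so that the integral is taken
over $|t|\le\pi/h$ against $dt/2\pi$. For fixed $t$ we have
$(1-z)/h\to u:=1+it$, and
\[
  \log G(z)=m\int_z^1\frac{(1-\zeta)^2\,d\zeta}{\zeta(1-r\zeta)}
  =\frac{(1-z)^3}{3h^3}\,(1+O(h))\to\frac{u^3}3 .
\]
The factor raised to the power $j$ tends to $1$ and has modulus at most
$1$. So the integrand converges to that in Airy's integral
$\Ai(x)=\frac1{2\pi}\int_{\mathbb R}e^{u^3/3-xu}\,dt$.

To dominate it, note that $Q(z)=1-(2-r)z+(1-r)^2z^2/(1-rz)$ has
nonnegative Taylor coefficients from degree two on. For
$0\le\theta\le\pi$, the inequality $\sin k\theta\le k\sin\theta$
therefore gives
\[
  \frac d{d\theta}\log|G(\rho e^{\pm i\theta})|
  =m\operatorname{Im}Q(\rho e^{i\theta})\le m\rho\,Q'(\rho)\sin\theta .
\]
Here $Q'(\rho)=-2\beta+r\beta^2\le-h$, where
$\beta=h/(1-r\rho)\in[h,1]$. Integrate, using
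$1-\cos\theta\ge2\theta^2/\pi^2$, $mh^3\ge\frac12$ and
$G(\rho)\to e^{1/3}$. For large $m$, on the whole circle,
\[
  |G(z)|\le|G(\rho)|\,e^{-mh\rho(1-\cos ht)}\le2e^{-t^2/20}.
\]
Finally, $|e^{x(z-1)/h}|$ is at most $e^{-x}$ for $x\ge0$, and at most
$e^{L(1+|t|)}$ for $-L\le x\le0$. This gives the required bound, and
the limit follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gue}]
The points $\sqrt N\lambda_i$ have one-point function
$R=\sum_{k<N}\varphi_k^2$, where the Hermite functions
\[
  \varphi_k(y)=(2\pi)^{-1/4}\sqrt{k!}\,e^{-y^2/4}\,
  [\zeta^k]\,e^{y\zeta-\zeta^2/2}
\]
satisfy $2\varphi_k'=\sqrt k\,\varphi_{k-1}-\sqrt{k+1}\,\varphi_{k+1}$
\citep[Section 3.2]{agz10}. Here $[\zeta^k]$ extracts a Taylor
coefficient. The sum for $R'$ telescopes, so
$R(y)=\sqrt N\int_y^\infty\varphi_N\varphi_{N-1}$.

Apply the Lemma with $m=N$, $r=0$ and
$G(z)=z^{-N}e^{N(2z-z^2/2-3/2)}$. At $y=2\sqrt N+N^{-1/6}x$, Cauchy's
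formula with $\zeta=\sqrt Nz$ reads
\[
  N^{1/12}\varphi_{N-j}(y)=(S_N/\sqrt{2\pi})^{1/2}e^{-hx^2/4}A_j(x),
  \qquad j=0,1,
\]
where $S_k=k!\,e^kk^{-k-1/2}\to\sqrt{2\pi}$ by Stirling's formula.
Hence $N^{-1/6}R(y)\dto K_A(x)$. Since $y/\sqrt N-2=N^{-2/3}x$,
integration against $x_+^q$ gives the limit. It equals
$(q+1)^{-1}\int_0^\infty x^{q+1}\Ai^2(x)\,dx$, whose stated value is
tabulated in \citet[9.11.15]{nist10}.
\end{proof}

\section{The real Wishart case}
\label{sec:wishart}

Return to the eigenvalues $\lambda_i$ of $n^{-1}XX^\top$, with
$\gamma_N=N/n\to\gamma\in(0,\infty)$. Define
\begin{gather*}
  \tau(\gamma)=\sqrt\gamma\,(1+\sqrt\gamma)^{4/3},\qquad
  \sigma(\gamma)=\tau(\gamma)/\lambda'(\gamma)
  =\gamma(1+\sqrt\gamma)^{1/3},\\
  K_1(x)=K_A(x)+\tfrac12\Ai(x)\Big[1-\int_x^\infty\Ai(v)\,dv\Big].
\end{gather*}

\begin{thm}[\citealp{john18}]\label{thm:wish}
(a) Let $\eta(\lambda,c)\ge0$ be jointly continuous, equal to $1$ for
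$\lambda\le\lambda(c)$, and at most $M\lambda$ for
$\lambda>\lambda(c)$, where $M$ is a constant. If
$c_N-\gamma_N=O(N^{-2/3})$ and $q>0$, then
\[
  \E\sum_{i=1}^N|\eta(\lambda_i,c_N)-1|^q\to0 .
\]
(b) If $N^{2/3}(c_N-\gamma_N)\to s\,\sigma(\gamma)$ with
$s\in\mathbb R$, and $q\ge0$, then
\[
  \E\sum_{i=1}^N[\lambda_i-\lambda(c_N)]_+^q
  \sim\tau^q(\gamma)N^{-2q/3}\int_s^\infty(x-s)^qK_1(x)\,dx .
\]
(c) If $c_N-\gamma_N=o(N^{-2/3})$, then
\[
  \E\,\#\{i:\lambda_i\ge\lambda(c_N)\}\to\int_0^\infty K_1(x)\,dx
  =\frac1{6\sqrt3\,\pi}+\frac5{36}\approx0.16952 .
\]
\end{thm}

\textit{Remark.} The original statement has $\gamma\le1$ and writes
$K_1(x,x)$ for our $K_1(x)$. The case $\gamma>1$ comes from transposing
$X$.

\begin{proof}
Let $R(y)$, $y>0$, be the one-point function of the eigenvalues of
$XX^\top$, and set
\[
  m=N-1,\quad l=n-1,\quad \mu=(\sqrt m+\sqrt l)^2,\quad
  \nu=\mu^{2/3}(ml)^{-1/6}.
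\]
Steps 1--4 show that
\begin{equation}\label{eq:goal}
  \nu R(\mu+\nu x)\dto K_1(x).
\end{equation}
Transposing $X$ changes none of $R$, $\mu$ and $\nu$, so in these steps
we may assume that $a:=n-N\ge0$.

\medskip
\textit{1. Removing the absolute value.}
Let $X_k$ be a $k\times(k+a)$ standard Gaussian matrix, and let
$D_k(y)=\det(yI-X_kX_k^\top)$. The zeros $y_1>\dots>y_k>0$ of $D_k$
have density $Z_k^{-1}\prod_iw(y_i)\prod_{i<j}|y_i-y_j|$, where $Z_0=1$
and
\[
  w(y)=y^{(a-1)/2}e^{-y/2},\qquad
  \frac{Z_k}{Z_{k-1}}=\frac{2^{k+(a-1)/2}}{\sqrt\pi}\,
  \Gamma\Big(\frac k2\Big)\Gamma\Big(\frac{k+a}2\Big)
\]
\citep[Corollary 3.2.19]{muir82}. Put $D_k^{(i)}(y)=D_k(y)/(y-y_i)$.
The factors of the density that involve $y_i$ are
$w(y_i)|D_k^{(i)}(y_i)|$, and the others form the unnormalized density
for $k-1$. Hence, whenever the expectations exist,
\begin{equation}\label{eq:peel}
  \E\sum_{i=1}^kF\big(y_i,D_k^{(i)}\big)
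  =\frac{Z_{k-1}}{Z_k}\int_0^\infty
  \E\big[F(t,D_{k-1})\,|D_{k-1}(t)|\big]\,w(t)\,dt .
\end{equation}
Taking $k=m+1$, with $F$ depending on $t$ alone, gives
\begin{equation}\label{eq:Rabs}
  R(y)=\frac{Z_m}{Z_{m+1}}\,w(y)\,\E|D_m(y)| .
\end{equation}
Now $D_m^{(i)}(y_i)$ has sign $(-1)^{i-1}$. The sum of these signs over
the zeros above $y$ is $1$ if $D_m(y)<0$, and $0$ if $D_m(y)>0$. As
$-D_m(y)=(y_i-y)D_m^{(i)}(y)$ for every $i$, it follows that
\[
  |D_m(y)|=D_m(y)
  +2\sum_{i=1}^m(y_i-y)_+\,D_m^{(i)}(y)\,\sgn D_m^{(i)}(y_i).
\]
Apply \eqref{eq:peel} to this sum. The sign cancels the absolute value,
leaving
\begin{equation}\label{eq:key}
  \E|D_m(y)|=\E D_m(y)+\frac{2Z_{m-1}}{Z_m}\int_y^\infty
  (t-y)\,\E[D_{m-1}(y)D_{m-1}(t)]\,w(t)\,dt .
\end{equation}

\medskip
\textit{2. The two moments.}
Write $(d)_i=d(d-1)\cdots(d-i+1)$. Define the monic Laguerre
polynomials $P_k=(-1)^kk!\,L_k^{(a)}$ and their weighted versions by
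\begin{gather*}
  P_k(y)=\sum_{i=0}^k(-1)^i\binom ki(k+a)_i\,y^{k-i}
  =k!\,[\zeta^k]\,(1-\zeta)^{k+a}e^{y\zeta},\\
  \psi_k=wP_k\big/\sqrt{k!\,(k+a)!}.
\end{gather*}
Fix $k$ and let $d=k+a$. Expand
$D_k(y)=\sum_I(-1)^{|I|}V_I\,y^{k-|I|}$, where $V_I$ is the Gram
determinant of the rows of $X_k$ indexed by $I\subset\{1,\dots,k\}$.
By Gram--Schmidt, $V_I$ is a product of independent variables
$\chi^2_d,\chi^2_{d-1},\dots$, one for each row. Thus
$\E V_I=(d)_{|I|}$ and $\E D_k=P_k$.

For two sets $I,J$, orthogonalize their $p=|I\cap J|$ common rows
first. Given these rows, the remaining factors of $V_I$ and of $V_J$
are independent and keep their $\chi^2$ laws. Since
$\E(\chi_f^2)^2=f(f+2)$,
\[
  \frac{\E[V_IV_J]}{(d)_{|I|}(d)_{|J|}}=\frac{(d+2)_p}{(d)_p}
  =\sum_{H\subset I\cap J}\frac{(|H|+1)!}{(d)_{|H|}} .
\]
The last equality is Vandermonde's convolution
$\binom{d+2}p=\sum_i(i+1)\binom{d-i}{p-i}$, divided by $\binom dp$.
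For fixed $H$ of size $i$, the sums over $I$ and $J$ now separate, and
\[
  \sum_{I\supset H}(-1)^{|I|}(d)_{|I|}\,y^{k-|I|}
  =(-1)^i(d)_iP_{k-i}(y).
\]
So $\E[D_k(y)D_k(t)]=\sum_i(i+1)(k)_i(d)_iP_{k-i}(y)P_{k-i}(t)$, that is,
\begin{equation}\label{eq:second}
  w(y)w(t)\,\E[D_k(y)D_k(t)]
  =k!\,(k+a)!\sum_{j=0}^k(k+1-j)\,\psi_j(y)\psi_j(t).
\end{equation}
The duplication formula for $\Gamma$ gives
$Z_{m+1}/Z_{m-1}=4\,(m-1)!\,(l-1)!$. Therefore
\eqref{eq:Rabs}--\eqref{eq:second} combine to
\begin{equation}\label{eq:Rsum}
  R(y)=\kappa\psi_m(y)+\frac12\int_y^\infty
  (t-y)\sum_{j<m}(m-j)\,\psi_j(y)\psi_j(t)\,dt ,
\end{equation}
where $\kappa=\sqrt{m!\,l!}\,Z_m/Z_{m+1}$. By duplication again,
\begin{equation}\label{eq:kappa}
  \kappa^2=\frac{\Gamma(\frac{N+1}2)\,\Gamma(\frac{n+1}2)}
  {2\,\Gamma(\frac N2)\,\Gamma(\frac n2)}\sim\frac{\sqrt{ml}}4 .
\end{equation}

\medskip
\textit{3. Telescoping.}
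Let $b_j=\sqrt{j(j+a)}$. The classical recurrences
$yP_j=P_{j+1}+(2j+a+1)P_j+b_j^2P_{j-1}$ and $yP_j'=jP_j+b_j^2P_{j-1}$
\citep[(5.1.10), (5.1.14)]{szeg75} give
\begin{align}
  y\psi_j&=b_{j+1}\psi_{j+1}+(2j+a+1)\psi_j+b_j\psi_{j-1},
  \label{eq:rec1}\\
  2(y\psi_j)'&=b_j\psi_{j-1}-b_{j+1}\psi_{j+1}.\label{eq:rec2}
\end{align}
Put $B_j=b_j[\psi_j(t)\psi_{j-1}(y)-\psi_{j-1}(t)\psi_j(y)]$, with
$B_0=0$. By \eqref{eq:rec1}, $(t-y)\psi_j(y)\psi_j(t)=B_{j+1}-B_j$. The
integrand in \eqref{eq:Rsum} is thus
\[
  B_1+\dots+B_m=-2\sum_{j<m}\psi_j(y)\,(t\psi_j(t))'
  -b_m\psi_m(y)\psi_{m-1}(t),
\]
where we collected the coefficient of each $\psi_j(y)$ and used
\eqref{eq:rec2}. The sum on the right contributes
$y\sum_{j<m}\psi_j^2(y)$ to $R(y)$. Multiplying \eqref{eq:rec2} by
$y\psi_j$ and summing shows that $y^2\sum_{j<m}\psi_j^2$ has derivative
$-b_my\psi_m\psi_{m-1}$. Hence
\begin{equation}\label{eq:exact}
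  R(y)=b_m\int_y^\infty\frac ty\,\psi_m(t)\psi_{m-1}(t)\,dt
  +\psi_m(y)\Big[\kappa-\frac{b_m}2\int_y^\infty\psi_{m-1}(t)\,dt\Big].
\end{equation}

\medskip
\textit{4. The edge limit.}
Take $r=\sqrt{m/\mu}\le\frac12$ in the Lemma. Then
\[
  m=\mu r^2,\qquad l=\mu(1-r)^2,\qquad a=\mu(1-2r),\qquad \nu=1/(rh),
\]
and the first two relations show that
\[
  G(z)=z^{-m}\Big(\frac{1-rz}{1-r}\Big)^le^{\mu r(z-1)}
\]
satisfies \eqref{eq:G}. At $y=\mu+\nu x$, Cauchy's formula for
$P_{m-j}$ with $\zeta=rz$ gives
\[
  \psi_{m-j}(y)=\sqrt{m!/l!}\;(1-r)^lr^{-m}\,w(y)e^{ry}\,hA_j(x),
  \qquad j=0,1 .
\]
With $\epsilon=\nu x/\mu$ and the Stirling ratios $S_k$ of Section
\ref{sec:gue}, this identity becomes
\[
  \Psi_j(x):=\nu\sqrt{b_m}\,\psi_{m-j}(y)
  =\Big(\frac{S_m}{S_l\,(1+\epsilon)}\Big)^{1/2}
  \big[(1+\epsilon)e^{-\epsilon}\big]^{a/2}A_j(x).
\]
We have $(1+\epsilon)e^{-\epsilon}\le1$ and
$a\epsilon^2\le\mu\epsilon^2=hx^2/(1-r)\to0$. So the factor in front of
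$A_j$ tends to $1$, and is bounded on $x\ge-L$ uniformly in large $N$.
The Lemma gives $\Psi_j\dto\Ai$. In these terms \eqref{eq:exact} reads
\[
  \nu R(\mu+\nu x)=\int_x^\infty\frac{\mu+\nu v}{\mu+\nu x}\,
  \Psi_0(v)\Psi_1(v)\,dv
  +\Psi_0(x)\Big[\frac\kappa{\sqrt{b_m}}
  -\frac12\int_x^\infty\Psi_1(v)\,dv\Big].
\]
The ratio in the first integral tends to $1$. For $v\ge x\ge-L$ and
large $N$ it is at most $2(1+|v|)$, while $\Psi_0\Psi_1=O(e^{-2v})$.
Also $\kappa/\sqrt{b_m}\to\frac12$ by \eqref{eq:kappa}. This proves
\eqref{eq:goal}.

\medskip
\textit{5. The tail sums.}
We finish by dominated convergence, as in \citet{john18}. Let
$s_N=(n\lambda(c_N)-\mu)/\nu$. Since
$\mu/n=\lambda(\gamma_N)+O(N^{-1})$ and
$\nu/n\sim\tau(\gamma)N^{-2/3}$, the sequence $s_N$ is bounded in case
(a) and tends to $s$ in case (b).

The mean in (a) is
\[
  \int_{s_N}^\infty\Big|\eta\Big(\frac{\mu+\nu x}n,c_N\Big)-1\Big|^q\,
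  \nu R(\mu+\nu x)\,dx .
\]
The first factor is at most $C(1+|x|)^q$ and tends to
$|\eta(\lambda(\gamma),\gamma)-1|^q=0$, so \eqref{eq:goal} gives (a).

The mean in (b) is $(\nu/n)^q\int(x-s_N)_+^q\,\nu R(\mu+\nu x)\,dx$. By
\eqref{eq:goal}, the integral tends to
$\int_s^\infty(x-s)^qK_1(x)\,dx$. This limit is positive, because $K_1$
is nonnegative by \eqref{eq:goal} and is positive on $[0,\infty)$.

Part (c) is the case $q=s=0$. To evaluate the limit, use Theorem
\ref{thm:gue} for $\int_0^\infty K_A$. Since
$\int_0^\infty\Ai=\frac13$ \citep[9.10.11]{nist10}, the other term of
$K_1$ contributes $\frac12\cdot\frac13-\frac14(\frac13)^2=\frac5{36}$.
\end{proof}

\textit{Remark.} Formula \eqref{eq:second} is equivalent to the real
Gaussian case of the generating function in
\citet[Proposition 2.1]{kost09}. Moments of Wishart minors are treated
in general by \citet{dmo08}. The telescoping of the derivative of a sum
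of squares, used in both proofs, is classical; see for example
\citet{hath03}.

\section{Application to covariance estimation}

For completeness we recall how \citet{john18} passes from Theorem
\ref{thm:wish} to the spiked model. Take $n$ independent samples from
$\mathrm N_p(0,\Sigma)$, where $p/n\to\gamma$ and all but a fixed
number $k$ of the eigenvalues of $\Sigma$ equal $1$. Let
$\check\lambda_1\ge\dots\ge\check\lambda_p$ be the sample covariance
eigenvalues. Let $\eta$ be as in part (a) and nondecreasing in
$\lambda$.

Compressing the sample covariance matrix to the unit eigenspace of
$\Sigma$ gives a matrix of the kind studied in Section
\ref{sec:wishart}, with $N=p-k$. Its ordered eigenvalues satisfy
$\lambda_i\ge\check\lambda_{i+k}$ by Cauchy interlacing. Part (a)
applies with $c_N=p/n=\gamma_N+k/n$, and so for $q>0$
\[
  \E\sum_{j>k}[\eta(\check\lambda_j,p/n)-1]^q
  \le\E\sum_{i=1}^N[\eta(\lambda_i,c_N)-1]^q\to0 .
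\]
This estimate lets \citet{dgj18} compare a shrinkage estimator with the
version that knows the rank $k$.

\section{Final remarks}

Formula \eqref{eq:peel} also gives a meaning to the constant $5/36$.
Take $k=N$ and $F(t,D)=\mathbf 1\{t>y\}\sgn D(t)$. The probability that
an odd number of eigenvalues exceed $y$ is then seen to be
$\kappa\int_y^\infty\psi_m$, which is the expected Euler characteristic
studied by \citet{kuri23}. At the bulk edge it tends to
$\frac12\int_0^\infty\Ai=\frac16$. The excess of the real constant over
the unitary one, $\frac5{36}=\frac16\cdot\frac56$, is thus the limiting
variance of the indicator that an odd number of eigenvalues leave the
bulk.

Steps 1--4 use only $\min(N,n)\to\infty$, so \eqref{eq:goal} holds with
no condition on the ratio $N/n$. We have treated only the one-point
function at leading order, which is all that mean tail sums require.
For higher correlations and correction terms, see \citet{trwi98} and
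\citet{born25}.

\end{document}
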